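\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\B}{\mathscr{B}}

\title{\LARGE\bf The Critical Dimension of Nonparametric Bellman Residual Minimization\\ in Continuous Markov Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider Markov Decision Problems with continuous states and actions, in which the optimal action-value function $Q^*$ is estimated by minimizing the mean squared Bellman residual plus a reproducing kernel Hilbert space penalty. We ask whether the estimate tends to $Q^*$ as the penalty vanishes, granting infinite data, uniform exploration, smooth deterministic dynamics and exact global optimization. For the Gaussian kernel, under a standard bound on the expansion of the dynamics, the answer depends only on the dimension of the state. In dimensions one and two the minimizers always converge uniformly to $Q^*$. In every dimension from three on, there is a linear system with trigonometric rewards on which all minimizers, and their greedy policies, stay a constant distance from optimal. For the $m$-th power of the residual, the critical dimension is exactly $m+1$. Above the critical dimension the method fails on every fully actuated problem whose value function has a kink at a state with finitely many optimal actions. Changing the kernel or the optimizer does not restore consistency in general: for every universal kernel in dimension at least three, there is a stochastic two-action problem on which all stationary points are wrong.
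\end{abstract}

\section{Introduction}

Markov Decision Problems describe an agent that trades present against future reward. In robotics and control their states and actions are usually continuous, so the optimal action-value function $Q^*$ must be sought within a function class. Fixed point methods may then diverge \cite{baird,tvr}. The classical remedy is to treat Bellman's optimality equation as a least-squares problem \cite{ss,baird}. Descent on the mean squared residual is stable, and if the sampling distribution has full support, the only continuous zero of this loss is $Q^*$.

Koppel, Tolstaya, Stump and Ribeiro \cite{kq} developed the nonparametric form of this remedy. They add a small reproducing kernel Hilbert space (RKHS) penalty to the residual and seek a stationary point by a stochastic method. They identify two gaps between such a point and $Q^*$. The first is that the objective is not convex; see \cite{leeyang} for a recent study of its geometry. The second is that $Q^*$ need not belong to the RKHS. This is common, because a jump in the optimal action typically creates a kink in the value function. It also appears harmless, because the Gaussian kernel approximates every continuous function uniformly. The goal of this work is to decide whether it is harmless.

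Existing guarantees for residual minimization rely on concentrability, which bounds the state distributions of all policies by the sampling distribution \cite{munos,farahmand}. This fails for a deterministic system whose controller can steer a set of positive measure to one point. Existing negative results concern a fixed function class \cite{sb,amortila}, a finite data set \cite{fujimoto}, or instability, meaning that some functions have a small integrated residual and a large error \cite{wang,li}. Instability does not settle our question. The purpose of a regularizer is to discard such functions, and it does discard them when $Q^*$ is smooth. We know of no earlier result showing that the regularized minimizer over a universal class is inconsistent, or locating where it becomes so.

Our main result is that the squared residual has critical state dimension three. Below it, the minimizers converge uniformly to $Q^*$, whatever the action dimension (Theorem \ref{th:pos}). From three on they need not converge even in mean, and their greedy policies lose a constant amount of reward (Theorem \ref{th:neg}). From four on this happens for every fully actuated problem with a switch between finitely many optimal actions (Theorem \ref{th:gen}). These problems are not hard in themselves, since value iteration on a grid, or with an averager, solves them in every dimension \cite{chow,gordon}. The fault lies in the objective. It can be cheaper to invent a large reward at one point, and steer every state there, than to approximate the true kink. Finally, Theorem \ref{th:all} shows that every universal kernel fails on some problem at all stationary points simultaneously.

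Several ingredients come from elsewhere. The propagation of semiconvexity by dynamic programming is classical \cite{cdi}. We price a spike by the regularized Christoffel function \cite{pbv}. Theorem \ref{th:all} is modeled on Faber's theorem that no system of interpolation nodes works for all continuous functions \cite{faber}. The nearest analogue of the mechanism is the regularized least-squares eikonal problem, where the energy of folds can select a solution other than the viscosity solution \cite{jinkohn}. There the limiting equation has many Lipschitz solutions, whereas Bellman's equation has only one.

\section{Markov Decision Processes}

Let $\T=\mathbb R/\mathbb Z$. States are $s\in\T^p$ and actions are $a\in\T^q$, with $p,q\ge1$ and $d=p+q$. Using angles as coordinates excludes boundary effects. Action $a$ in state $s$ earns the reward $r(s,a)$ and leads to the state $F(s,a)$. Both $r$ and $F$ are $C^\infty$, and the discount factor is $\gamma\in(0,1)$. Since transitions are deterministic, the double sampling problem does not arise. For continuous $Q$ and $W$, define
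\[
V_Q(s)=\max_aQ(s,a),\qquad \B Q=r+\gamma V_Q\circ F,\qquad (TW)(s)=\max_a\,[r(s,a)+\gamma W(F(s,a))].
\]
Both operators are $\gamma$-contractions in the uniform norm, with fixed points $Q^*$ and $V^*=V_{Q^*}$. The return $V^\pi$ of a measurable policy satisfies $V^\pi(s)\le Q^*(s,\pi(s))$. If the policy is greedy for $Q$, then $\|V^*-V^\pi\|_\infty\le2\|Q-Q^*\|_\infty/(1-\gamma)$.

\smallskip\noindent\textbf{Reproducing Kernel Hilbert Spaces.}
We encode each angle by its sine and cosine, as is done for the pendulum in \cite{kq}, and apply the Gaussian kernel. This gives
\begin{equation}\label{eq:kernel}
\kappa(x,x')=\exp\Big(\varsigma\sum_{i=1}^d\big(\cos2\pi(x_i-x_i')-1\big)\Big),\qquad x=(s,a),\quad\varsigma>0.
\end{equation}
Its RKHS $\cH$ has norm $\|Q\|_\cH^2=\sum_k|\hat Q(k)|^2/\hat\kappa(k)$. The kernel is universal, that is, $\cH$ is uniformly dense in the continuous functions.

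\smallskip\noindent\textbf{The Regularized Residual.}
All integrals and $L^m$ norms refer to the uniform distribution. For $1\le m<\infty$ and $\lambda>0$, let
\begin{equation}\label{eq:J}
J_\lambda(Q)=\|Q-\B Q\|_m^m+\lambda\|Q\|_\cH^2.
\end{equation}
For $m=2$ this is twice the objective of \cite{kq}, with the exact maximum that their algorithm evaluates. Section \ref{sec:prac} treats the softmax. Minimizers exist, because sublevel sets are bounded and weak convergence in $\cH$ implies uniform convergence. We write $Q_\lambda$ for any global minimizer and $\pi_\lambda$ for any greedy policy of $Q_\lambda$.

\section{Spikes and Kinks}

This section outlines the mechanism; the proofs are in the appendices. Let $\cT_n$ denote the trigonometric polynomials of degree at most $n$ in each variable. Define the \emph{resolution} $N=N(\lambda)$ by
\[
N!\le1/\lambda<(N+1)!\,.
\]
The penalty is negligible on bounded subsets of $\cT_{N/(2d)}$, and it confines $Q_\lambda$ to a tiny neighborhood of $\cT_{2N}$. Two kinds of function then compete.

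\smallskip\noindent\textbf{Fitting the kink.}
Rounding a kink of $V^*$ at scale $1/N$ causes an error of order $1/N$ on a layer of states of width $1/N$. This error need not be paid at every action, since $V_Q(s)$ can be raised by changing $Q(s,\cdot)$ on a set of volume $N^{-q}$. The total cost is of order $N^{-q}N^{-(m+1)}$.

\smallskip\noindent\textbf{Inventing a goal.}
Alternatively, add a large fictitious reward on a ball of radius $1/N$ in the state-action space. If the system can be steered to that ball, the modified problem is solved by heading there from every state. Its value function has no kink, because the agent no longer faces a close choice. The resulting $Q$ is wrong by a constant, but it satisfies the true Bellman equation outside the ball. Its cost is of order $N^{-q}N^{-p}$.

\smallskip
The action dimension cancels, and the comparison is between $p$ and $m+1$. Most of the work lies in showing that no third kind of function is both cheap and accurate.

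\section{Convergence Analysis}

We begin with the usual condition under which dynamic programming preserves semiconvexity.

\begin{assumption}\label{as:exp}
The operator norm $\Lambda=\sup_{s,a}\|\partial_sF(s,a)\|$ satisfies $\gamma\Lambda^2<1$.
\end{assumption}

Assumption \ref{as:exp} allows kinks in $V^*$, but excludes the rougher value functions that expanding dynamics can produce.

\begin{theorem}\label{th:pos}
Let $p<m+1$, let $q$ be arbitrary, and let Assumption \ref{as:exp} hold. Then, as $\lambda\to0$,
\[
\|Q_\lambda-Q^*\|_\infty+\|V^*-V^{\pi_\lambda}\|_\infty\le N^{-\frac{m+1-p}{m+d}+o(1)}\longrightarrow0.
\]
\end{theorem}
See Appendix B.

Comparing $Q_\lambda$ with a smoothed copy of $Q^*$ would give this conclusion only for $p+q<m+1$. The proof removes $q$ by placing thin spikes at nearly optimal actions. The remaining restriction on $p$ is necessary, as is shown by the delay line
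\begin{equation}\label{eq:delay}
F(s,a)=(a_1,s_1,\dots,s_{p-1}),\qquad r(s,a)=\cos(2\pi\omega s_p)\cos(2\pi a_1)+\cos^2(2\pi a_1).
\end{equation}
It satisfies Assumption \ref{as:exp} for every $\gamma$. Moreover, the uniform distribution is exactly its stationary law under uniformly random actions.

\begin{theorem}\label{th:neg}
Let $p\ge m+1$, $q\ge1$ and $\gamma\in(0,1)$. For every sufficiently large integer $\omega$, and then every sufficiently small $\lambda$, all minimizers for problem \eqref{eq:delay} satisfy
\[
\|Q_\lambda-Q^*\|_1\ge\frac\gamma5,\qquad\int\big(V^*-V^{\pi_\lambda}\big)\,ds\ge\frac12.
\]
\end{theorem}
See Appendix C.

Together, the two theorems show that minimizing \eqref{eq:J} is consistent for all problems satisfying Assumption \ref{as:exp} \emph{if and only if} $p<m+1$. For the squared residual this means $p\le2$. The reward in \eqref{eq:delay} is designed to reach the critical dimension with a single input. Above that dimension, and with enough inputs, no design is needed.

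\begin{assumption}\label{as:switch}
The system is fully actuated: $q=p$, and $F(s,\cdot)$ is a diffeomorphism of $\T^p$ for every $s$. Moreover, there is a state at which $V^*$ is not differentiable and only finitely many actions are optimal.
\end{assumption}

The first condition covers $s'=s+a$ and $s'=a$. The second says that the agent somewhere switches between distinct plans. An example is $s'=a$ with $r=\cos2\pi s_1\cos2\pi a_1+\cos^22\pi a_1+\sum_{i\ge2}\cos2\pi a_i$, for which $V^*$ is $|\cos2\pi s_1|$ plus a constant.

\begin{theorem}\label{th:gen}
Let $p>m+1$. For every problem satisfying Assumption \ref{as:switch}, and every choice of minimizers and greedy policies,
\[
\liminf_{\lambda\to0}\|Q_\lambda-Q^*\|_1>0,\qquad\liminf_{\lambda\to0}\int\big(V^*-V^{\pi_\lambda}\big)\,ds>0.
\]
In contrast, $Q_\lambda\to Q^*$ uniformly, in any dimension, whenever $V^*$ is $C^\infty$.
\end{theorem}
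See Appendix D.

One may still hope that another kernel behaves better, or that a descent method stops at a good stationary point. To address both possibilities, take $m=2$ and two actions $a=\pm1$. Let $\cH_0$ be the RKHS of any continuous universal kernel on $\T^p$, and set $\|Q\|_\cH^2=\sum_a\|Q(\cdot,a)\|_{\cH_0}^2$. Given a state $s_0$ and a smooth $g:\T^p\to[-1,1]$, consider
\begin{equation}\label{eq:reset}
r(s,a)=\frac{1+ag(s)}4,\qquad
s'=\begin{cases}s&\text{with probability }1/2,\\ s_0&\text{with probability }r(s,a),\\ \text{a uniform state}&\text{otherwise.}\end{cases}
\end{equation}
Here $\B Q=r+\gamma\,\mathbb E[V_Q(s')\mid s,a]$, with the expectation computed exactly. A point is \emph{stationary} if the Clarke directional derivative \cite{clarke} of $J_\lambda$ is nonnegative there in every direction. This includes all local minimizers and all zeros of the gradient.

\begin{theorem}\label{th:all}
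Let $p\ge3$, $\gamma\in(0,1)$ and $\epsilon>0$. For every continuous universal kernel and every sequence $\lambda_j\to0$, there is a problem of the form \eqref{eq:reset} with the following property. For infinitely many $j$, every stationary point $Q$ of $J_{\lambda_j}$ satisfies
\[
\|Q\|_2\le\epsilon,\qquad\text{although}\qquad Q^*\ge\frac{\gamma}{4(1-\gamma)}\ \text{ everywhere}.
\]
For a translation-invariant kernel, this holds for all sufficiently small $\lambda$.
\end{theorem}
See Appendix E.

Thus convergence to a stationary point, combined with universality and a vanishing regularizer, does not imply convergence to $Q^*$ for any kernel.

\section{Practical Considerations}\label{sec:prac}

\noindent\textbf{Choosing the loss.}
Theorem \ref{th:pos} supplies a repair, which is to raise the residual to a power $m>p-1$. The exponent need not grow with the number of actuators, and by Theorem \ref{th:neg} no smaller exponent suffices. The mean absolute residual already fails in dimension two.

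\smallskip\noindent\textbf{Other weights, bases and maxima.}
The proofs of Theorems \ref{th:pos}--\ref{th:gen} use only upper bounds on $J_\lambda(Q_\lambda)$, up to constant factors. They therefore cover sampling densities bounded above and below, and minimizers up to a fixed factor, with $\omega$ depending on these constants. They also cover unpenalized minimization over the Fourier basis $\cT_N$ as $N\to\infty$.

A softmax with inverse temperature $\Theta$ differs from the maximum by $O(\log(2+\Theta\|Q\|_\cH)/\Theta)$, as one sees by integrating over a small cube around a maximizer. If $\Theta\ge(\log1/\lambda)^{d+4}$ and $\lambda\|Q\|_\cH^2=O(1)$, this is $O(N^{-d-3})$. Such an error is negligible in the proofs, so the three theorems persist. They do not address a fixed temperature, which defines a different target.

\smallskip\noindent\textbf{Scope.}
The results are asymptotic, and at a fixed bandwidth $N$ grows very slowly as $\lambda\to0$. Theorems \ref{th:neg} and \ref{th:gen} concern global minimizers, and leave open whether those problems also have accurate local minimizers. Theorem \ref{th:all} covers all stationary points, but it concerns values rather than policies, and its transitions have an atom. Sampling along the greedy policy could expose the invented goal and is not analyzed here.

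\section{Conclusion}

We determined when regularized Bellman residual minimization recovers the optimal action-value function under ideal conditions. For the squared loss and the Gaussian kernel, it is reliable in state dimensions one and two and in no higher dimension. Beyond that point a fictitious goal can cost less than a true switch in the optimal policy. The failure survives infinite data, exact optimization and universal approximation, and it is removed by a loss whose exponent grows with the state dimension.

\begin{thebibliography}{99}
\bibitem{baird} L. Baird, ``Residual algorithms: Reinforcement learning with function approximation,'' \emph{ICML}, 1995.
\bibitem{tvr} J. N. Tsitsiklis and B. Van Roy, ``An analysis of temporal-difference learning with function approximation,'' \emph{IEEE Trans. Automat. Control}, 1997.
\bibitem{ss} P. J. Schweitzer and A. Seidmann, ``Generalized polynomial approximations in Markovian decision processes,'' \emph{J. Math. Anal. Appl.}, 1985.
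\bibitem{kq} A. Koppel, E. Tolstaya, E. Stump and A. Ribeiro, ``Nonparametric stochastic compositional gradient descent for Q-learning in continuous Markov decision problems,'' arXiv:1804.07323, 2018.
\bibitem{leeyang} D. Lee and H. Yang, ``Bellman residual minimization for control: Geometry, stationarity, and convergence,'' arXiv:2601.18840, 2026.
\bibitem{munos} R. Munos, ``Performance bounds in $L_p$-norm for approximate value iteration,'' \emph{SIAM J. Control Optim.}, 2007.
\bibitem{farahmand} A.-m. Farahmand, M. Ghavamzadeh, C. Szepesv\'ari and S. Mannor, ``Regularized policy iteration with nonparametric function spaces,'' \emph{JMLR}, 2016.
\bibitem{sb} R. S. Sutton and A. G. Barto, \emph{Reinforcement Learning: An Introduction}, 2nd ed., ch. 11, 2018.
\bibitem{amortila} P. Amortila, N. Jiang and C. Szepesv\'ari, ``The optimal approximation factors in misspecified off-policy value function estimation,'' \emph{ICML}, 2023.
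\bibitem{fujimoto} S. Fujimoto, D. Meger, D. Precup, O. Nachum and S. S. Gu, ``Why should I trust you, Bellman? The Bellman error is a poor replacement for value error,'' \emph{ICML}, 2022.
\bibitem{wang} C. Wang, S. Li, D. He and L. Wang, ``Is $L^2$ physics-informed loss always suitable for training physics-informed neural network?'' \emph{NeurIPS}, 2022.
\bibitem{li} H. Li et al., ``Towards optimal adversarial robust Q-learning with Bellman infinity-error,'' \emph{ICML}, 2024.
\bibitem{chow} C.-S. Chow and J. N. Tsitsiklis, ``An optimal one-way multigrid algorithm for discrete-time stochastic control,'' \emph{IEEE Trans. Automat. Control}, 1991.
\bibitem{gordon} G. J. Gordon, ``Stable function approximation in dynamic programming,'' \emph{ICML}, 1995.
\bibitem{cdi} I. Capuzzo Dolcetta and H. Ishii, ``Approximate solutions of the Bellman equation of deterministic control theory,'' \emph{Appl. Math. Optim.}, 1984.
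\bibitem{pbv} E. Pauwels, F. Bach and J.-P. Vert, ``Relating leverage scores and density using regularized Christoffel functions,'' \emph{NeurIPS}, 2018.
\bibitem{faber} G. Faber, ``\"Uber die interpolatorische Darstellung stetiger Funktionen,'' \emph{Jahresber. Deutsch. Math.-Verein.}, 1914.
\bibitem{jinkohn} W. Jin and R. V. Kohn, ``Singular perturbation and the energy of folds,'' \emph{J. Nonlinear Sci.}, 2000.
\bibitem{clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, 1983.
\bibitem{timan} A. F. Timan, \emph{Theory of Approximation of Functions of a Real Variable}, 1963.
\bibitem{sw} E. M. Stein and G. Weiss, \emph{Introduction to Fourier Analysis on Euclidean Spaces}, ch. IV, 1971.
\end{thebibliography}

\section{Appendices}

\subsection*{Appendix A: Proof of Auxiliary Results}

Constants $c,C>0$ may change from line to line and never depend on $\lambda$. We use the inequalities of Bernstein and Jackson \cite{timan}: $\|\nabla P\|_\infty\le Cn\|P\|_\infty$ for $P\in\cT_n$, and every $f\in C^k$ is within $C_kn^{-k}\|f\|_{C^k}$ of $\cT_n$ in the uniform norm.

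The de la Vall\'ee Poussin kernel $v_n$ has $\hat v_n(j)=1$ for $|j|\le n$. It satisfies $\|v_n\|_1\le3$, $\|v_n\|_\infty\le3n$ and $|v_n(y)|\le Cn(1+n|y|)^{-2}$. Divide $\T^k$ into closed \emph{cells} of side $1/n$. Applying Jensen's inequality to $P=P*v_n^{\otimes k}$ and summing over cells gives
\begin{equation}\label{eq:cells}
\sum_{\text{cells}}\max_{\text{cell}}|P|^m\le Cn^k\|P\|_m^m,\qquad P\in\cT_n.
\end{equation}
We also use Danskin's formula: a one-sided directional derivative of a maximum of smooth functions over a compact set is the largest such derivative among the maximizers.

\begin{lemma}\label{lem:res}
For small $\lambda$ the following hold.
\begin{enumerate}
\item[(i)] If $P\in\cT_{N/(2d)}$, then $\lambda\|P\|_\cH^2\le e^{-N}\|P\|_2^2$.
\item[(ii)] There is $\bar Q\in\cT_{2N}$ with $\|Q_\lambda-\bar Q\|_\infty\le Ce^{-N}$.
\item[(iii)] Fix $\epsilon>0$. If $\|\tilde Q\|_{C^k}\le C_kN^{(1-\epsilon)k}$ for all $k\ge0$, then $\min J_\lambda\le C\|\tilde Q-\B\tilde Q\|_m^m+O(N^{-j})$ for every $j$.
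\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have $\hat\kappa(k)=\prod_ie^{-\varsigma}I_{|k_i|}(\varsigma)$, where the modified Bessel function $I_j(\varsigma)$ lies between $(\varsigma/2)^j/j!$ and $e^\varsigma(\varsigma/2)^j/j!$. Also $\log(1/\lambda)=N\log N+O(N)$. If $\|k\|_\infty\le N/(2d)$, then $\log(1/\hat\kappa(k))\le\frac12N\log N+O(N)$, which gives (i).

Next, $\sum_{\|k\|_\infty>2N}\hat\kappa(k)\le e^{-2N\log N+O(N)}\le\lambda e^{-2N}$, while $\lambda\|Q_\lambda\|_\cH^2\le J_\lambda(0)\le\|r\|_\infty^m$. Cauchy--Schwarz gives (ii) for the Fourier truncation of $Q_\lambda$.

For (iii), Jackson's inequality puts $\tilde Q$ within $C_kN^{-\epsilon k}$ of $\cT_{N/(2d)}$ for every $k$. Now use (i) and the fact that $Q\mapsto Q-\B Q$ is $2$-Lipschitz in the uniform norm.
\end{IEEEproof}

In the next two lemmas $n\ge1+\|\nabla r\|_\infty$, and constants depend on $r$ only through a bound on $\|r\|_\infty$.

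\begin{lemma}\label{lem:stab}
Suppose that $Q$ or $Q-r$ belongs to $\cT_n$, and that $\|Q-\B Q\|_m^m\le\Gamma n^{-d}$. Then $\|Q-Q^*\|_\infty\le C\max\{\Gamma^{1/m},\Gamma^{1/(m+d)}\}$.
\end{lemma}
\begin{IEEEproof}
Let $f=Q-\B Q$ and $h=\|f\|_\infty$. By contraction, $\|Q-Q^*\|_\infty\le h/(1-\gamma)$. By Bernstein's inequality, $Q$, $V_Q$ and $f$ are therefore $Cn(1+h)$-Lipschitz. Hence $|f|\ge h/2$ on a ball of radius $ch/(n(1+h))$. This gives $h^m(h/(1+h))^d\le C\Gamma$, and the claim follows.
\end{IEEEproof}

The next lemma removes the actions. It shows that a cheap $Q$ yields a polynomial which nearly solves the Bellman equation for values, except on a few cells.

\begin{lemma}\label{lem:struct}
Suppose that $F(s,a)$ consists of $p$ distinct coordinates of $(s,a)$. Let $Q-r\in\cT_n$ and $\|Q-\B Q\|_m^m\le\Gamma n^{-d}$, with $\Gamma\ge1$. Then there is $U\in\cT_n$ on $\T^p$ such that $e(s)=\max_a|Q-r-\gamma U\circ F|$ and $\Phi=TU$ satisfy
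\begin{gather}
|V_Q-\Phi|\le e,\qquad\sum_{\text{cells}}\max_{\text{cell}}e^m\le C\Gamma,\qquad\|e\|_m^m+\|U-\Phi\|_m^m\le C\Gamma n^{-p},\label{eq:s1}\\
|U-\Phi|\le e+C\Gamma^{1/m}n^{-q/(m+p)}\quad\text{everywhere}.\label{eq:s2}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Let $\mathbb E$ average over the $q$ coordinates that $F$ discards, and define $U$ by $\gamma U\circ F=\mathbb E(Q-r)$. With $f=Q-\B Q$ we have
\[
\gamma(U-V_Q)\circ F=\mathbb Ef,\qquad Q-r-\gamma U\circ F=f-\mathbb Ef.
\]
Both functions have $L^m$ norm at most $2\|f\|_m$. The second lies in $\cT_n$, so \eqref{eq:cells} gives the bounds on $e$. Maximizing over $a$ gives $|V_Q-\Phi|\le e$, and \eqref{eq:s1} follows.

By Lemma \ref{lem:stab}, the function $w=\Gamma^{-1/m}(U-V_Q)$ is bounded by $C$ and is $Cn$-Lipschitz. As in that lemma, $\|w\|_\infty^{m+p}\le Cn^p\|w\|_m^m\le Cn^{-q}$. This gives \eqref{eq:s2}.
\end{IEEEproof}

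\begin{lemma}\label{lem:kink}
Let $H:\T\to\mathbb R$ satisfy $H''\ge-A$ as a measure, and suppose that $H'$ has a jump of size $\delta>0$. Then $\|H-P\|_m^m\ge c(A,m)\,\delta^{2m+1}n^{-m-1}$ for all $n\ge1$ and $P\in\cT_n$.
\end{lemma}
\begin{IEEEproof}
The measure $H''+A\,dy$ is positive with mass $A$. Thus $\delta\le A$, and $H''$ has total variation at most $2A$. Put $h=\delta/(14An)$. Take a smooth $\zeta$ with values in $[0,1]$, equal to $1$ at the jump, supported on an arc of length $h$, and with $|\zeta''|\le Ch^{-2}$. The function $\theta=\zeta-\zeta*v_n$ is orthogonal to $\cT_n$, and $|\zeta*v_n|\le3nh$. Hence
\[
\int(H-P)\theta''=\int\theta\,dH''\ge\delta-Ah-6Anh\ge\delta/2.
\]
For the conjugate exponent $m'$ we have $\|\theta''\|_{m'}\le4\|\zeta''\|_{m'}\le Ch^{-1-1/m}$. H\"older's inequality concludes the proof.
\end{IEEEproof}

\subsection*{Appendix B: Proof of Theorem \ref{th:pos}}

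Fix $\epsilon\in(0,1)$ and let $1/\rho=\lfloor N^{1-\epsilon}\rfloor$. We construct a function whose residual costs $O(\rho^{q+m+1})$.

\smallskip\noindent\textbf{A smooth supersolution.}
Let $\mathcal K$ consist of the $L$-Lipschitz functions $v$ on $\T^p$ for which $v+A|s|^2/2$ is convex on $\mathbb R^p$. For smooth $W\in\mathcal K$, the function $R=r+\gamma W\circ F$ satisfies
\[
|\nabla_sR|\le C+\gamma\Lambda L,\qquad\nabla_s^2R\succeq-(C+CL+\gamma\Lambda^2A)I,
\]
with $C$ independent of $L$ and $A$. Assumption \ref{as:exp} also gives $\gamma\Lambda<1$. We can therefore fix $L$, and then $A$, so that $TW\in\mathcal K$ for all such $W$. The full Hessian of $R$ in $(s,a)$ is then bounded below by a constant.

Let $M_\rho$ be convolution with a fixed smooth, even probability density, rescaled to have support in the ball of radius $\rho$. The map $v\mapsto T(M_\rho v+A\rho^2)$ is a contraction of the closed set $\mathcal K$. Let $v$ be its fixed point, which is bounded uniformly in $\rho$. Put $W=M_\rho v+A\rho^2$ and $R=r+\gamma W\circ F$. Jensen's inequality gives $W\ge v$, so
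\begin{equation}\label{eq:W}
\max_aR(s,a)=v(s)\le W(s)\le v(s)+C\rho,\qquad\int(W-v)=A\rho^2.
\end{equation}
In particular, $G(s,a)=W(s)-R(s,a)$ is nonnegative.

\smallskip\noindent\textbf{Closing the gap with spikes.}
Tile $\T^p$ by cubes $B_i$ of side $\rho$ with centers $s_i$. By averaging over translations of the tiling, we may assume that $\rho^p\sum_iv(s_i)\ge\int v$. Let $B_i^*$ be the concentric cube of side $2\rho$. Choose a maximizer $a_i$ of $R(s_i,\cdot)$, and put $\xi_i=\nabla_sR(s_i,a_i)$. Since $\nabla_aR(s_i,a_i)=0$, the Hessian bound gives, for $s\in B_i^*$ and $|a-a_i|\le\rho$,
\[
0\le G(s,a)\le G_i(s):=W(s)-v(s_i)-\xi_i\cdot(s-s_i)+C\rho^2\le C'\rho.
\]
The linear term integrates to zero over $B_i^*$, and these cubes cover almost every point $2^p$ times. By \eqref{eq:W},
\begin{equation}\label{eq:Gi}
\sum_i\int_{B_i^*}G_i=2^p\Big(\int W-\rho^p\sum_iv(s_i)+C\rho^2\Big)\le C\rho^2.
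\end{equation}
Take smooth cutoffs $\theta_i(s)$ and $\chi_i(a)$ at scale $\rho$, with values in $[0,1]$. Let $\theta_i$ equal $1$ on $B_i$ and vanish outside $B_i^*$. Let $\chi_i$ equal $1$ at $a_i$ and vanish for $|a-a_i|\ge\rho$. Define
\[
\tilde Q=W-G\prod_i(1-\theta_i\chi_i).
\]
Then $\tilde Q\le W$, with equality at $(s,a_i)$ for $s\in B_i$. Hence $V_{\tilde Q}=W$ exactly, and $\B\tilde Q=W-G$. The residual lies between $0$ and $G$, and vanishes outside the supports of the $\theta_i\chi_i$. By \eqref{eq:Gi},
\[
\|\tilde Q-\B\tilde Q\|_m^m\le C\rho^q\sum_i\int_{B_i^*}G_i^m\le C\rho^{q+m+1}.
\]
Only boundedly many factors differ from $1$ near any point, so $\|\tilde Q\|_{C^k}\le C_k\rho^{-k}$. Since $\epsilon$ is arbitrary, Lemma \ref{lem:res}(iii) gives $J_\lambda(Q_\lambda)\le N^{-(q+m+1)+o(1)}$. Apply Lemma \ref{lem:stab} to $\bar Q$, with $n=2N$ and $\Gamma=N^{-(m+1-p)+o(1)}$. This bounds $\|Q_\lambda-Q^*\|_\infty$, and hence the loss of the greedy policy. \hfill$\blacksquare$

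\subsection*{Appendix C: Proof of Theorem \ref{th:neg}}

Write $s=(z,y)$ with $y=s_p$, and let $g(y)=\cos2\pi\omega y$ and $b(u)=\cos2\pi u$. Thus $F(s,a)=(a_1,z)$ and $r=g(y)b(a_1)+b(a_1)^2$. We choose a small $\eta\le1/(4p+1)$, then $\omega$, and finally let $\lambda\to0$. Constants do not depend on $\omega$.

\smallskip\noindent\textbf{Step 1: An invented goal is cheap.}
Let $\nu=\lfloor N/(2d)\rfloor$ and
\[
\psi(u)=\cos^2(\pi u)\Big(\frac{\sin\pi\nu u}{\nu\sin\pi u}\Big)^2,\qquad\Psi_k(s)=\prod_{i\le k}\psi(s_i),\qquad\Psi_0=1.
\]
Then $\psi\in\cT_\nu$, $\psi(0)=1$, $0\le\psi\le(1+b)/2$ and $\int\psi\le1/\nu$. Define
\[
W(s)=w_0+\sum_{k=1}^p\big[\gamma^{p-k}g(s_k)+2\gamma^{-k}\Psi_k(s)\big],\qquad w_0=\frac{3+\gamma^p}{1-\gamma}.
\]
With $u=a_1$, the function $R=r+\gamma W\circ F$ equals
\[
\big[g(y)b(u)+2\psi(u)\big]+b(u)^2+\gamma^pg(u)+\gamma w_0+\sum_{k=1}^{p-1}\big[\gamma^{p-k}g(s_k)+2\gamma^{-k}\psi(u)\Psi_k(s)\big].
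\]
Every term is maximal at $u=0$. For the first bracket this follows from $g(y)b+2\psi\le1+(1+g(y))b$. Therefore $\max_aR=R(s,0)=W-2\gamma^{-p}\Psi_p$, and
\[
Q^\circ=R+2\gamma^{-p}\Psi_p(s)\prod_{j=1}^q\psi(a_j)
\]
has $V_{Q^\circ}=W$. Its residual is the last term. For large $N$, the function $Q^\circ$ is a bounded element of $\cT_\nu$. Lemma \ref{lem:res}(i) now gives $J_\lambda(Q_\lambda)\le J_\lambda(Q^\circ)\le CN^{-d}$.

Apply Lemma \ref{lem:struct} to $\bar Q$, with $n=2N$ and $\Gamma=C$. The resulting $\Phi$ has the form
\begin{equation}\label{eq:phi}
\Phi(z,y)=\varphi_z(g(y)),\qquad\varphi_z(t)=\max_u\big[t\,b(u)+b(u)^2+\gamma U(u,z)\big].
\end{equation}
Each $\varphi_z$ is convex and $1$-Lipschitz, and its one-sided derivatives are values $b(u)$ at maximizers $u$.

\smallskip\noindent\textbf{Step 2: Few intermediate slopes are available.}
Call a cell \emph{bad} if $e>\eta^2$ somewhere on it. By \eqref{eq:s1}, there are at most $K=K(\eta)$ bad cells. Let $Y\subset\T$ be the union of their coordinate projections, which consists of at most $pK$ arcs of length $1/n$. If some coordinate of $s$ lies outside $Y$, then $|U(s)-\Phi(s)|\le2\eta^2$ by \eqref{eq:s2}.

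Let $u,u'\notin Y$ differ by a multiple of $1/\omega$. Let $D_k$ be the supremum of $|U(s)-U(s')|$ over pairs that agree except for $s_k=u$ and $s_k'=u'$. The states of such a pair have equal rewards. Under a common action they move to a pair of the same kind with index $k+1$, or to a single state if $k=p$. Since $\Phi=TU$, we get $D_k\le4\eta^2+\gamma D_{k+1}$ with $D_{p+1}=0$. Hence
\begin{equation}\label{eq:per}
|U(u,z)-U(u',z)|\le4p\eta^2\qquad\text{for all }z.
\end{equation}
Suppose that $u\notin Y$ is a maximizer in \eqref{eq:phi}, with $|t|\le1$. At most $pK$ points of $u+\mathbb Z/\omega$ lie in $Y$. So this coset contains some $u'\notin Y$ within $(pK+1)/\omega$ of $0$ if $t\ge0$, or of $1/2$ if $t<0$. For large $\omega$ we have $t\,b(u')+b(u')^2\ge|t|+1-\eta^2$. Comparing $u$ with $u'$ and using \eqref{eq:per} gives $b(u)^2\ge1-(4p+1)\eta^2\ge1-\eta$. Consequently, every one-sided derivative of every $\varphi_z$ on $[-1,1]$ lies in
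\begin{equation}\label{eq:slopes}
[-1,-1+\eta]\ \cup\ b(Y)\ \cup\ [1-\eta,1].
\end{equation}

\smallskip\noindent\textbf{Step 3: Bending requires a kink, which is too expensive.}
Call $z$ \emph{bent} if the right derivative of $\varphi_z$ increases by more than $3\eta$ across $I=[-1+\eta,1-\eta]$. The set $b(Y)$ consists of at most $pK$ intervals of length $o(1)$. For bent $z$, the derivative must therefore cross a gap of \eqref{eq:slopes} of length at least $\eta/(2pK+2)$. It jumps by at least this amount at a point of $I$.

Consider $H(y)=\varphi_z(\cos2\pi y)$. By \eqref{eq:phi} it satisfies $H''\ge-4\pi^2$. The derivative of $\cos2\pi y$ has magnitude at least $\sqrt\eta$ wherever $\cos2\pi y\in I$, so $H'$ has a jump of at least $c(\eta)$.

Now average $U(z,\cdot)$ over shifts by multiples of $1/\omega$. This does not increase its $L^m$ distance from $\Phi(z,y)=H(\omega y)$, and it produces $P(\omega y)$ with $P\in\cT_{n/\omega}$. Lemma \ref{lem:kink} yields
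\[
\int|U(z,y)-\Phi(z,y)|^m\,dy\ge c(\eta)(\omega/n)^{m+1}.
\]
By \eqref{eq:s1}, the bent $z$ have measure at most $C(\eta)\,\omega^{-m-1}n^{m+1-p}$. Since $p\ge m+1$, this is at most $\eta$ for large $\omega$.

\smallskip\noindent\textbf{Step 4: Values and policies are wrong.}
The operator $T$ preserves $1/\omega$-periodicity in all coordinates, so $V^*$ has this periodicity. Put $k(z)=1+\gamma\max_uV^*(u,z)$. Shifting a maximizer as in Step 2 gives
\begin{equation}\label{eq:true}
|g(y)|+k(z)-\eta^2\le V^*(s)\le|g(y)|+k(z),\qquad Q^*(s,a)\le g(y)b(a_1)+k(z).
\end{equation}
If $z$ is not bent, the slopes of $\varphi_z$ in the interior of $I$ lie in an interval $[b_z,b_z+3\eta]$. Thus $\Phi(z,y)=\varphi_z(0)+b_zg(y)+O(\eta)$ for all $y$, with an absolute implied constant.

The function $\cos4\pi\omega y$ is orthogonal to $1$ and $g$, and its inner product with $|g|$ is $2/(3\pi)>1/5$. Testing against it gives $\|\Phi-V^*\|_1\ge2/(3\pi)-O(\eta)$. Since $F$ maps the uniform law to the uniform law, \eqref{eq:s1} gives
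\[
\|Q_\lambda-Q^*\|_1=\gamma\|\Phi-V^*\|_1+o(1).
\]
This proves the first claim for small $\eta$.

For the second, let $u(s)$ be the first coordinate of $\pi_\lambda(s)$ and put $t=g(y)$. Outside the bad cells, $u(s)$ attains the maximum in \eqref{eq:phi} up to $2e(s)+o(1)\le3\eta^2$. Hence, for all $t'$,
\[
\varphi_z(t')\ge\varphi_z(t)+(t'-t)\,b(u(s))-3\eta^2.
\]
If also $z$ is not bent and $|t|\le1-2\eta$, taking $t'=t\pm\eta$ gives $|b(u(s))-b_z|\le6\eta$. The excluded states have measure $O(\sqrt\eta)$. Since $\int g=0$, we obtain $\int g(y)b(u(s))\,ds=O(\sqrt\eta)$. By \eqref{eq:true},
\[
\int\big(V^*-V^{\pi_\lambda}\big)\ge\int|g|-O(\sqrt\eta)=\frac2\pi-O(\sqrt\eta)\ge\frac12
\]
for small $\eta$. \hfill$\blacksquare$

\subsection*{Appendix D: Proof of Theorem \ref{th:gen}}

If $V^*$ is smooth, so is $Q^*$. The last claim then follows from Lemma \ref{lem:res}(iii) with $\tilde Q=Q^*$, and Lemma \ref{lem:stab}.

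Under Assumption \ref{as:switch}, label actions by the next state $u=F(s,a)$, and write the reward as $r(s,u)$. This smooth change of coordinates alters $L^m$ and $C^k$ norms by bounded factors. Fix a small $\epsilon>0$. Constants in exponents $O(\epsilon)$ depend only on $p$ and $m$.

\smallskip\noindent\textbf{Step 1: An invented goal for an arbitrary reward.}
Let $\rho=N^{-1+\epsilon}$, $B=1+\|r\|_\infty$, $A=2B/\gamma$ and $M=(4A+B)/(1-\gamma)$. Define
\[
\chi(u)=M-A|u|^2/\rho^2,\qquad W_0(s)=\max_{|u|\le\rho}\,[r(s,u)+\gamma\chi(u)].
\]
For small $\rho$ the bracket is strictly concave. Its maximizer $u(s)$ is interior and solves $u=\rho^2\nabla_ur(s,u)/(2\gamma A)$. By the implicit function theorem and $\nabla W_0=\nabla_sr(s,u(s))$, all derivatives of $W_0$ are bounded uniformly in $\rho$. Also $\gamma M-B\le W_0\le\gamma M+B=M-4A$.

Take smooth cutoffs at scale $\rho$, with values in $[0,1]$. Let $\zeta$ equal $1$ on $|u|\le\rho$ and vanish on $|u|\ge2\rho$. Let $\theta$ equal $1$ on $|u|\le2\rho$ and vanish on $|u|\ge3\rho$. Put $W=\zeta\chi+(1-\zeta)W_0$ and $R(s,u)=r(s,u)+\gamma W(u)$.

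We have $W\ge W_0$. For $|u|\ge\rho$ we have $W(u)\le M-A$, and so $R\le\gamma M-B$. Therefore $\max_uR=W_0\le W$. Define
\[
\tilde Q(s,u)=R(s,u)+\theta(s)\theta(u)\big(W(s)-R(s,u)\big),
\]
so that $R\le\tilde Q\le W(s)$. If $|s|\le2\rho$, then $\tilde Q(s,0)=W(s)$. Otherwise $W(s)=W_0(s)=\max_uR$. In both cases $V_{\tilde Q}=W$. The residual $\tilde Q-R$ is bounded and supported on a set of volume $O(\rho^d)$, and $\|\tilde Q\|_{C^k}\le C_k\rho^{-k}$. Lemma \ref{lem:res}(iii), applied in the original coordinates, gives $J_\lambda(Q_\lambda)\le CN^{-d+d\epsilon}$.

By Lemma \ref{lem:stab} and Bernstein's inequality, $\|\bar Q\|_{C^k}\le C_kN^{k+O(\epsilon)}$. Let $n=\lceil N^{1+\epsilon}\rceil$. In the new coordinates, Jackson's inequality puts $Q_\lambda$ within $N^{-d}$ of $r+\cT_n$. Lemma \ref{lem:struct} applies to this approximation with $\Gamma=N^{O(\epsilon)}$. For small $\epsilon$ it gives
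\begin{equation}\label{eq:genPhi}
\Phi(s)=\max_u\,[r(s,u)+\gamma U(u)],\qquad|U-\Phi|\le e+o(1),\qquad\|e\|_m^m+\|U-\Phi\|_m^m\le N^{-p+O(\epsilon)}.
\end{equation}
The Lipschitz and semiconvexity constants of $\Phi$ are bounded by those of $r$.

\smallskip\noindent\textbf{Step 2: No subsequence of $\Phi$ converges uniformly to $V^*$, even up to additive constants.}
Suppose that $\Phi-c_\lambda\to V^*$ uniformly along a subsequence. Let $s_0$ be the state in Assumption \ref{as:switch}. By Danskin's formula, the finitely many gradients $\nabla_sr(s_0,u)$ at optimal $u$ are not all equal. Say their first coordinates differ. Choose an interval $[\alpha,\beta]$ of positive length that lies between two of these first coordinates and contains none of them. By compactness, there is $\eta>0$ such that
\begin{equation}\label{eq:gap}
|s-s_0|\le\eta\ \text{ and }\ Q^*(s,u)\ge V^*(s)-\eta\quad\Longrightarrow\quad\partial_{s_1}r(s,u)\notin[\alpha,\beta].
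\end{equation}
Call a cell bad if $e>\eta/4$ somewhere on it. There are at most $K=N^{O(\epsilon)}$ bad cells. Points outside them are $o(1)$-dense and satisfy $|U-V^*-c_\lambda|\le\eta/3$.

Suppose that a maximizer $u$ in \eqref{eq:genPhi} lies outside the bad cells. Compare it with a point outside them that is $o(1)$-close to an optimal next state. The constant $c_\lambda$ cancels, leaving $Q^*(s,u)\ge V^*(s)-2\eta/3-o(1)$. By \eqref{eq:gap}, any maximizer near $s_0$ whose slope lies in $[\alpha,\beta]$ must therefore lie in a bad cell.

For a small fixed $\ell$, the difference quotient of $V^*$ in the first coordinate is below $\alpha$ over the segment of length $\ell$ ending at $s_0$. It is above $\beta$ over the segment of length $\ell$ starting at $s_0$. For small $\lambda$, the same holds for $\Phi$ on all parallel lines in a fixed tube of positive volume within distance $\eta$ of $s_0$.

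On one such line, let $H$ be the restriction of $\Phi$, and let $\delta$ be the largest jump of its right derivative $H'$. By semiconvexity, $H'$ rises by at most $\delta+1/n$ between consecutive points of any sufficiently fine partition. We may thus select consecutive points $y_0<\dots<y_j$, with $y_j-y_0\le2\ell$, such that $H'(y_0)<\alpha$, $H'(y_j)>\beta$, and all intermediate slopes lie in $[\alpha,\beta]$.

Label each intermediate point by a bad cell containing a maximizer with that slope. Two points $y,y'$ with the same label have slopes within $C(|y-y'|+1/n)$ of each other, where $C$ depends only on $r$. Starting at $y_0$, move to the next point, skip to the last point with the same label, and repeat until $y_j$ is reached. Each label is used at most once, so
\[
\beta-\alpha\le(K+1)(\delta+1/n)+2C\ell+CK/n.
\]
Having chosen $\ell$ with $2C\ell\le(\beta-\alpha)/2$, we obtain $\delta\ge N^{-O(\epsilon)}$. Lemma \ref{lem:kink}, integrated over the lines of the tube, gives
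\[
\|U-\Phi\|_m^m\ge N^{-m-1-O(\epsilon)}.
\]
Since $p>m+1$, this contradicts \eqref{eq:genPhi} for small $\epsilon$.

\smallskip\noindent\textbf{Step 3: Values and policies are wrong.}
Suppose that $\|Q_\lambda-Q^*\|_1\to0$ along a subsequence. By \eqref{eq:genPhi}, both $U$ and $\Phi$ then tend to $V^*$ in $L^1$. The functions $\Phi$ are uniformly Lipschitz, so they converge uniformly. This contradicts Step 2.

Suppose instead that $\int(V^*-V^{\pi_\lambda})\to0$ along a subsequence, and let $u_\lambda(s)$ be the next state chosen by $\pi_\lambda$. Along a further subsequence, $\Phi-\Phi(0)$ converges uniformly to a Lipschitz function $\Phi_\infty$, and for almost every $s$ both $e(s)$ and $V^*(s)-Q^*(s,u_\lambda(s))$ tend to zero.

For such an $s$, let $u$ be a limit point of $u_\lambda(s)$. Then $u$ is optimal, and $u_\lambda(s)$ attains the maximum in \eqref{eq:genPhi} up to $2e(s)+o(1)$. Hence both $v=V^*$ and $v=\Phi_\infty$ satisfy
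\[
v(s')-v(s)\ge r(s',u)-r(s,u)\qquad\text{for all }s'.
\]
Wherever both are differentiable, both gradients equal $\nabla_sr(s,u)$. Thus $\Phi_\infty-V^*$ is constant, which again contradicts Step 2. \hfill$\blacksquare$

\subsection*{Appendix E: Proof of Theorem \ref{th:all}}

Let $\Sigma$ be the integral operator of the kernel on $L^2(\T^p)$, and put $G=\Sigma(\Sigma+\lambda)^{-1}$. Define
\[
\mathcal E(f)=\min_{h\in\cH_0}\big\{\|h-f\|_2^2+\lambda\|h\|_{\cH_0}^2\big\},\qquad
\frac1{\ell(s)}=\min_{h(s)=1}\big\{\|h\|_2^2+\lambda\|h\|_{\cH_0}^2\big\}.
\]
Mercer's expansion shows that $\mathcal E(f)=\langle f,(I-G)f\rangle$, and that $\ell$ is the diagonal of the kernel of $G$. Let $t=t(\lambda)$ be an upper quartile of $\ell$, so that $|\{\ell>t\}|\le1/4\le|\{\ell\ge t\}|$. A spike thus costs at most $1/t$ on a quarter of the states. We show that a randomly placed kink costs at least order $t^{-3/p}$ with constant probability.

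\smallskip\noindent\textbf{Step 1: The kernel resolves few frequencies.}
Let $e_k(s)=e^{2\pi ik\cdot s}$ and $E=\{\ell\le t\}$. Splitting $e_k$ over $E$ and its complement gives
\[
\|G^{1/2}e_k\|_2^2\le2\|G^{1/2}1_Ee_k\|_2^2+\tfrac12.
\]
The squared Hilbert--Schmidt norm of $G^{1/2}1_E$ is $\int_E\ell\le t$. For every finite set $\Xi$ of frequencies, it follows that
\begin{equation}\label{eq:trace}
\sum_{k\in\Xi}\|(I-G)^{1/2}e_k\|_2^2\ge|\Xi|/2-2t.
\end{equation}
By universality the left side tends to zero as $\lambda\to0$. Since $\Xi$ is arbitrary, $t\to\infty$.

\smallskip\noindent\textbf{Step 2: A random spherical kink is expensive.}
Fix a large $\omega$; constants below do not depend on it. Choose a smooth $g_0:\T^p\to[-1,1]$ that is positive for $|s|<1/4$, negative for $|s|>1/4$, and equal to $\omega(1/16-|s|^2)$ near $|s|=1/4$. Then $f=|g_0|$ differs from $2\omega(1/16-|s|^2)_+$ by a smooth function.

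The Fourier transform of $(1/16-|s|^2)_+$ is a nonzero multiple of $|k|^{-p/2-1}$ times the Bessel function of order $p/2+1$ at $\pi|k|/2$ \cite{sw}. Bessel asymptotics give constants $c_p\ne0$ and $\phi_p$ with
\[
\hat f(k)=c_p\,\omega\,|k|^{-(p+3)/2}\big(\cos(\pi|k|/2-\phi_p)+o(1)\big).
\]
If $k_1\ge|k|/2$, increasing $k_1$ by one increases the phase by between $\pi/4$ and $\pi/2$. One of the two cosines then has magnitude at least $\sin(\pi/8)$. For large $L$ we conclude that
\begin{equation}\label{eq:four}
\sum_{|k|>L}|\hat f(k)|^2\le C\omega^2L^{-3},\qquad\#\big\{k:|\hat f(k)|^2\ge c\,\omega^2L^{-p-3}\big\}\ge cL^p.
\end{equation}
Let $f_\tau=f(\cdot-\tau)$. Define $Z(\tau)=\min_w\mathcal E(f_\tau+w)$, where $w$ ranges over functions with frequencies $|k|\le t^{1/p}$. By \eqref{eq:four}, $Z(\tau)\le C\omega^2t^{-3/p}$ for every $\tau$.

On the other hand, $Z(\tau)=\|(I-\Pi)(I-G)^{1/2}f_\tau\|_2^2$ for an orthogonal projection $\Pi$ of rank at most $Ct$. Take $\Xi$ to be the set counted in \eqref{eq:four}, with $L=C_1t^{1/p}$. Averaging over $\tau$ removes the cross terms, and \eqref{eq:trace} gives
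\[
\int Z\,d\tau=\sum_k|\hat f(k)|^2\,\|(I-\Pi)(I-G)^{1/2}e_k\|_2^2\ge c\,\omega^2L^{-p-3}\big(|\Xi|/2-2t-Ct\big)\ge c'\omega^2t^{-3/p}
\]
when the constant $C_1$ is large. Together with the pointwise upper bound, this shows that
\begin{equation}\label{eq:event}
Z(\tau)\ge c\,\omega^2t^{-3/p}\qquad\text{and}\qquad\ell(s_0)\ge t
\end{equation}
hold on a set of pairs $(\tau,s_0)$ of measure at least $c$, for each small $\lambda$. By the reverse Fatou lemma, some pair satisfies \eqref{eq:event} for infinitely many $\lambda_j$. Fix it and use $g=g_0(\cdot-\tau)$ in \eqref{eq:reset}. For a translation-invariant kernel, $Z$ and $\ell$ are constant, so \eqref{eq:event} holds for all small $\lambda$.

\smallskip\noindent\textbf{Step 3: Every stationary point is cheap.}
Assume \eqref{eq:event}. For any $Q$, write $V=V_Q$ and $\bar V=\int V$. The Bellman operator of \eqref{eq:reset} is
\begin{equation}\label{eq:Breset}
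(\B Q)(s,a)=\frac\gamma2\big(V(s)+\bar V\big)+\Delta\big(1+ag(s)\big),\qquad\Delta=\frac{1+\gamma V(s_0)-\gamma\bar V}4.
\end{equation}
Let $\chi$ attain the minimum defining $1/\ell(s_0)$, and put $h(s,a)=-\chi(s)/\gamma$. For this function $\Delta=\frac14\int\chi$, so $J_\lambda(h)\le C/t$.

Because $h$ does not depend on the action, $V_Q$ is affine along every segment ending at $h$. The same is then true of the residual. Thus, for all $Q'$ and $\vartheta\in[0,1]$,
\[
J_\lambda\big(Q'+\vartheta(h-Q')\big)-J_\lambda(Q')\le\vartheta\big(J_\lambda(h)-J_\lambda(Q')\big).
\]
The function $J_\lambda$ is locally Lipschitz. Letting $Q'\to Q$ and $\vartheta\to0$ shows that its Clarke derivative at $Q$ in the direction $h-Q$ is at most $J_\lambda(h)-J_\lambda(Q)$. Every stationary point therefore satisfies $J_\lambda(Q)\le C/t$.

\smallskip\noindent\textbf{Step 4: Every cheap function is nearly zero.}
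Let $J_\lambda(Q)\le C/t$. Maximizing \eqref{eq:Breset} over the two actions gives
\begin{equation}\label{eq:Vreset}
V=\frac\gamma2(V+\bar V)+\Delta+|\Delta|f_\tau+O_{L^2}(t^{-1/2}).
\end{equation}
Averaging \eqref{eq:Breset} over the actions and substituting \eqref{eq:Vreset} gives
\[
\frac{Q(\cdot,1)+Q(\cdot,-1)}2=\text{constant}+\frac{\gamma|\Delta|}{2-\gamma}\,f_\tau+O_{L^2}(t^{-1/2}).
\]
The left side has penalty at most $C/t$. Hence $\Delta^2Z(\tau)\le C/t$. By \eqref{eq:event} and $p\ge3$,
\[
\Delta^2\le C\omega^{-2}t^{3/p-1}\le C\omega^{-2}.
\]
Taking norms in \eqref{eq:Vreset} gives $(1-\gamma)\|V\|_2\le2|\Delta|+Ct^{-1/2}$. Then \eqref{eq:Breset} gives $\|Q\|_2\le C(\omega^{-1}+t^{-1/2})$, which is at most $\epsilon$ for large $\omega$ and small $\lambda$.

Finally, rewards are nonnegative, and in every state one action earns at least $1/4$. Therefore $Q^*\ge\gamma/(4(1-\gamma))$ everywhere. \hfill$\blacksquare$

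\end{document}
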